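# Towards Characterizing the Basin of Attraction in Non-contrastive Self-supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-contrastive self-supervised learning has both useful and collapsed stable solutions, so what it learns depends on where it starts. Wang et al. (2021) proved that a linear network trained by DirectSet($\alpha$) keeps the invariant features and discards the nuisance features, provided that it starts at a multiple of the identity. We treat every initialization $W_0$ and every width in their model. Training always converges, and the number of learned features is bounded from above and from below by counting the large eigenvalues of one explicit matrix. This matrix is the compression of $(W_0^\top W_0)^{\sigma^2/(1+\sigma^2)}$ to the invariant subspace, where $\sigma^2$ is the augmentation variance. The two cutoffs do not depend on $W_0$, the input dimension $d$ or the width $h$. For Gaussian initialization, we prove a transition from total collapse to exact recovery at scale $\max(1,d/h)^{1/(2\sigma^2)}$. We also extend the recovery guarantee to general augmentation covariances and to anisotropic data.

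## 1 Introduction

Non-contrastive self-supervised learning (**nc-SSL**), such as BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021), trains a network so that the representation of one view predicts that of another. The zero representation does this perfectly, and under weight decay it is a stable state of training. This raises two questions: (1) which representations can training reach, and (2) which one does it reach from a given initialization?

Tian et al. (2021) showed that nontrivial solutions exist and proposed DirectPred, which sets the predictor in closed form. Wang et al. (2021) generalized it to the family DirectSet($\alpha$). Their main theorem states that a square linear network, initialized at $\delta I$ with $\delta$ above an explicit threshold, converges to a scaled projection onto the features that augmentation leaves invariant. Arbel et al. (2026) answered the first question for a related model by classifying all equilibria and their stability.

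The second question is harder. The identity initialization already commutes with the augmentation covariance, so no eigenvector ever moves. From a general initialization, the network must rotate towards the invariant features before its weights shrink into the basin of zero.

**Main Contributions.** We answer the second question in the model of Wang et al. (2021), for every $\alpha>0$ and their whole range of weight decay.

First, we prove convergence from every initialization (Theorem 1) and describe the basins of attraction (Theorem 2). The necessary condition and the sufficient condition use the same statistic, and they differ by a factor independent of the dimension and the width.

Second, we locate the transition between collapse and recovery under Gaussian initialization (Theorem 3). For DirectCopy ($\alpha=1$) with $\sigma^2\ge1$, we show that the exact threshold of Wang et al. holds with $\delta$ replaced by the smallest singular value. This statement is false for small $\sigma^2$ (Theorem 4).

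Third, we prove that weight decay thresholds the spectrum of a general augmentation covariance without any initial alignment (Theorem 5). We extend this to anisotropic data and the empirical loss when the second moments nearly commute (Theorem 6).

**Organization.** Section 2 reviews earlier work and Section 3 recalls the algorithm. Section 4 states and explains the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Related Works

**Dynamics of non-contrastive methods:** Tian et al. (2021) reduced linear nc-SSL to scalar equations and identified the basin of collapse that weight decay creates. Halvagal et al. (2023) and Bao (2023) studied eigenvalue dynamics under the cosine loss. Wen & Li (2022) analyzed a trainable prediction head in a nonlinear model. Ponce et al. (2025) described the equilibria of linear stop-gradient dynamics, and De Melo Costa et al. (2026) linearized training around the collapsed solution.

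**Comparison with Arbel et al. (2026):** That work considers unconstrained encoders with a ridge-regression predictor. It proves convergence from every initialization through a Lyapunov function and a Łojasiewicz inequality. Our Theorem 1 follows this strategy with a different Lyapunov function. Their stable equilibria include partially and totally collapsed ones, and their self-distillation results do not say which is reached. To our knowledge, Theorems 2 and 3 are the first two-sided answers to that question for nc-SSL with weight decay and unaligned weights.

**Comparison with Wang et al. (2021):** Their Theorem 1 assumes a square network, the initialization $\delta I$, and the augmentation covariance $\sigma^2P_B$. It is a special case of our Theorem 5(a). The model and the interpretation of weight decay as a threshold are theirs.

**Matrix flows:** The monotonicity in Lemma 8 is analogous to the sorting property of double-bracket flows (Brockett, 1991). Theorem 5(c) uses the saddle-avoidance argument of Lee et al. (2019).

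## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_S$ for the orthogonal projection onto $S$. For a symmetric matrix $X$, $\lambda_k(X)$ is its $k$-th largest eigenvalue and $f(X)$ is defined spectrally. We set $\{X,Y\}=XY+YX$ and $x_+=\max(x,0)$.

### 3.2 DirectSet($\alpha$)

The online network is $W\in\mathbb R^{h\times d}$, and the target network is a copy of $W$. Given two views $x_1,x_2$ of an input, the loss is
$$\tfrac12\,\mathbb E\,\|W_pWx_1-\mathrm{StopGrad}(Wx_2)\|^2 .$$
As in the analysis of Wang et al. (2021), the predictor is set to $W_p=(WW^\top)^\alpha$ and is not differentiated. The matrix $W$ follows gradient flow with weight decay $\eta>0$. DirectPred is the case $\alpha=1/2$ and DirectCopy is the case $\alpha=1$. Throughout, $\beta=2\alpha$.

## 4 Theoretical Analysis of DirectSet($\alpha$)

### 4.1 Setup

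The following two assumptions hold everywhere except in Theorem 6.

**Assumption 1 (Data distribution).** The input is $x\sim\mathcal N(0,I_d)$. Given $x$, the views are independent draws from $\mathcal N(x,\Sigma)$.

Let $A=I+\Sigma$ have eigenvalues $a_1\le\dots\le a_d$ and orthonormal eigenvectors $u_1,\dots,u_d$.

**Assumption 2 (Weight decay).** For some $1\le r<d$, we have $a_r<\frac1{4\eta}<a_{r+1}$.

Let $U=(u_1,\dots,u_r)$. Its column space $S$ is the *invariant subspace*, and $B=S^\perp$ is the *nuisance subspace*. Put
$$a=a_r,\qquad b=a_{r+1},\qquad \Delta=b-a,\qquad \theta=\Delta/b .$$
The letters $c,C$ denote positive constants that depend only on $\alpha,\eta,a,b$.

The *two-subspace model* of Wang et al. is $\Sigma=\sigma^2P_B$. There $a=1$, $b=1+\sigma^2$ and $\theta=\sigma^2/(1+\sigma^2)$, and Assumption 2 is exactly their condition $\frac1{4(1+\sigma^2)}<\eta<\frac14$.

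With $G=W^\top W$, the training dynamics are
$$\dot W=W_p(W-W_pWA)-\eta W=W\left(G^\alpha-\eta I-G^\beta A\right).\tag{1}$$
If the predictor is instead computed from the views, $W_p=(WAW^\top)^\alpha$, then $WA^{1/2}$ obeys (1). Our results therefore cover that variant too.

For $0<z<1/(4\eta)$, the function $q_z(x)=x^\alpha-\eta-zx^\beta$ has two positive roots,
$$g_\pm(z)=\left(\frac{1\pm\sqrt{1-4\eta z}}{2z}\right)^{1/\alpha},\qquad g_-(z)<\bar g:=(2\eta)^{1/\alpha}<g_+(z).$$
For $z>1/(4\eta)$ it is negative everywhere. The desired representation has Gram matrix
$$G_*=\sum_{l\le r}g_+(a_l)\,u_lu_l^\top .$$
In the two-subspace model, $G_*=g_+(1)P_S$. Since (1) is equivariant under rotations of the output, $G$ is the most that one can identify.

### 4.2 Gradient Flow from Arbitrary Initialization

We first show that training converges and removes the nuisance features.

**Theorem 1.** *For every $h$ and $W_0$, the solution of (1) converges to some $W_\infty$. The matrix $G_\infty=W_\infty^\top W_\infty$ commutes with $A$ and vanishes on $B$. On the eigenspace of $a_l$, $l\le r$, its eigenvalues belong to $\{0,g_-(a_l),g_+(a_l)\}$. If $G_\infty=G_*$, the convergence is exponentially fast.*

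Define the *number of learned features* $N(W_0)$ as the number of eigenvalues of $G_\infty$ above $\bar g$. Thus $N(W_0)=r$ if and only if $G_\infty=G_*$. Our main theorem reads this number from the initialization.

**Theorem 2.** *In the two-subspace model, let $\Lambda=U^\top(W_0^\top W_0)^\theta U$. There is $K=e^{Cr}$ such that, for all $d$, $h$ and $W_0\in\mathbb R^{h\times d}$,*
$$\#\{k:\lambda_k(\Lambda)\ge K\}\ \le\ N(W_0)\ \le\ \operatorname{rank}W_\infty\ \le\ \#\{k:\lambda_k(\Lambda)\ge 1/K\}.$$
*In particular, $\Lambda\succeq KI$ is sufficient for $G_\infty=G_*$, and $\Lambda\succeq K^{-1}I$ is necessary. Moreover, $W_\infty=0$ whenever $\operatorname{tr}\Lambda\le c$.*

There is no assumption on the rank, norm or conditioning of $W_0$.

To see where the exponent comes from, consider one neuron $w=(w_S,w_B)$ that points mostly into $B$. While $w$ is large, both parts shrink, and the relative rate is $1+\sigma^2$ times higher for $w_B$. Hence $\|w_S\|^2\|w\|^{-2/(1+\sigma^2)}$ is nearly constant, and this quantity is $\operatorname{tr}\Lambda$. If it is large, the neuron turns towards $S$ before it becomes small.

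For several neurons, the rows interact through the predictor, possibly at very different scales. The main step of the proof (Lemma 11) shows that this approximate conservation law holds for every eigenvalue of $U^\top G^\theta U$. Theorems 1 and 2 are proved in Appendices A and C.

### 4.3 Random Initialization

We normalize the Gaussian initialization so that $\mathbb E\,W_0^\top W_0=\delta^2I$. Here the dependence on $r$ improves to a polynomial.

**Theorem 3.** *In the two-subspace model, let $h\ge r$ and let $W_0$ have independent $\mathcal N(0,\delta^2/h)$ entries. For $0<\zeta<1$, set*
$$\delta_c=\max(1,d/h)^{1/(2\sigma^2)},\qquad K=C(r/\zeta)^C .$$
*If $\delta\ge K\delta_c$, then $G_\infty=G_*$ with probability at least $1-\zeta$. If $\delta\le\delta_c/K$, then $W_\infty=0$ with probability at least $1-\zeta$.*

The exponent in $\delta_c$ does not depend on $\alpha$. As an example, take entries of variance $1/d$ with $d\gg rh$. All $h$ singular values of $W_0$ are then close to $1$, which is above the threshold $\sqrt{g_-(1)}$ for identity initialization. Nevertheless, the proof shows that the network collapses with probability at least $1-Crh/d$.

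### 4.4 The Exact Threshold for DirectCopy

For $h\ge d$, one can ask whether the threshold of Wang et al. survives with no loss in the constant. The answer depends on the strength of the augmentation.

**Theorem 4.** *Consider the two-subspace model with $\alpha=1$.*

*(a) If $\sigma^2\ge1$ and $W_0^\top W_0\succ g_-(1)I$, then $G_\infty=G_*$.*

*(b) For every sufficiently small $\sigma>0$, there are $\eta$ satisfying Assumption 2 and $W_0\in\mathbb R^{2\times2}$ such that $W_0^\top W_0\succ g_-(1)I$ and $W_\infty=0$.*

The constant in (a) is optimal, because $W_0=\delta I$ collapses when $\delta^2<g_-(1)$. Theorems 3 and 4 are proved in Appendix C.

### 4.5 General Augmentations

We now allow each direction its own variance. For $k\le r$, measure the misalignment of $G$ by
$$D_k(G)=\min\sum_{i\le k}v_i^\top Av_i-\sum_{i\le k}a_i\ \ge 0,$$
where the minimum is over orthonormal vectors with $Gv_i=\lambda_i(G)v_i$. Write $G_0=W_0^\top W_0$.

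**Theorem 5.** *Let $\Sigma$ be arbitrary, subject to Assumption 2.*

*(a) If $z=a_r+D_r(G_0)<1/(4\eta)$ and $\lambda_r(G_0)>g_-(z)$, then $G_\infty=G_*$.*

*(b) If $G_0\succeq Cr^CI$, then $G_\infty=G_*$.*

*(c) Let $h$ be arbitrary and $k=\min(h,r)$. For almost every $\bar W\in\mathbb R^{h\times d}$ and all sufficiently large $\delta$, the initialization $\delta\bar W$ gives $G_\infty=\sum_{l\le k}g_+(a_l)u_lu_l^\top$, for a suitable choice of the $u_l$ in case of ties.*

Since $D_r(\delta^2I)=0$, part (a) contains the main theorem of Wang et al. with the same constants. Part (c) shows that a network with too few outputs keeps the most invariant features. The proof is in Appendix B.

### 4.6 Anisotropic Data and the Empirical Loss

For a general data distribution or a finite sample, the dynamics are
$$\dot W=W_p(W\hat\Omega-W_pW\hat A)-\eta W,\qquad W_p=(W\hat MW^\top)^\alpha .$$
Here $\hat A$ and $\hat\Omega$ are the averages of $x_1x_1^\top$ and $x_2x_1^\top$, and $\hat M$ is the symmetric second moment used to set the predictor.

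**Theorem 6.** *Let $A,\Omega,M\succ0$ have common eigenvectors $u_l$ and eigenvalues $a_l,\omega_l,m_l$, with $\omega_l^2\ne4\eta a_l$ for all $l$. There are $\delta_0,\epsilon_0,L>0$, depending on these matrices and on $\alpha,\eta$, with the following property. Suppose $(\hat A,\hat\Omega,\hat M)$ is within $\epsilon\le\epsilon_0$ of $(A,\Omega,M)$ and $W_0^\top W_0\succeq\delta_0^2I$. Then $W^\top W$ converges, and its limit is within $L\epsilon$ of*
$$\sum_{l:\ \omega_l^2>4\eta a_l}\frac1{m_l}\left(\frac{\omega_l+\sqrt{\omega_l^2-4\eta a_l}}{2a_l}\right)^{1/\alpha}u_lu_l^\top .$$

Thus a feature with data variance $\omega$ and augmentation variance $\sigma^2$ is kept exactly when $\omega^2>4\eta(\omega+\sigma^2)$. With $n$ samples, $\epsilon=O(n^{-1/2})$ in probability, so the error after infinitely long training has that order. The proof is in Appendix D.

## 5 Conclusion

We have shown that one matrix built from the initialization determines how many features DirectSet($\alpha$) learns, up to a cutoff independent of dimension and width. Weight decay decides which features can be kept, and this matrix decides how many are found in time.

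Our results concern gradient flow on one linear layer without normalization. We do not know whether the factor $e^{Cr}$ in Theorem 2 can be made independent of $r$. The constants in Theorem 6 may depend on the dimension, and second moments far from commuting remain open.

## A Proof of Convergence

The standard facts (T1)–(T5) are stated in Appendix E.

We will need a second flow later. In this section, let $A\succ0$ be arbitrary and consider
$$\dot W=W\big(\psi(G)-G^\beta A\big),\qquad \dot G=2G\psi(G)-\{G^{1+\beta},A\},\tag{2}$$
with $q_z(x)=\psi(x)-zx^\beta$. The choice $\psi(x)=x^\alpha-\eta$ gives (1). We call the choice $\psi\equiv1$ the *limit flow*.

The vector field is $C^1$ by (T1), since $WG^p$ is a block of the function $x|x|^{2p}$ applied to $\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$. By (2), $W(t)$ equals $W_0$ times an invertible matrix, so its rank is constant. On matrices of fixed rank the field is analytic, and hence so is $G(t)$.

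By (T2), $G(t)$ has analytic eigenvalues $g_i$ and orthonormal eigenvectors $v_i$. Two eigenvalues either coincide identically or meet at isolated times. Between such times we number them in decreasing order. Put $A_{ij}=v_i^\top Av_j$ and $\pi_{il}=\langle v_i,u_l\rangle^2$, so that $\pi$ is doubly stochastic. From (2),
$$\dot g_i=2g_iq_{A_{ii}}(g_i),\qquad (g_i-g_j)\,v_j^\top\dot v_i=v_j^\top\dot Gv_i=-(g_i^{1+\beta}+g_j^{1+\beta})A_{ij}\quad(i\ne j).\tag{3}$$
Large eigenvalues decrease, so solutions are bounded and exist for all $t\geq 0$. Expanding in the bases $(v_j)$ and $(u_l)$ gives
$$\|\dot W\|_F^2=\sum_ig_iq_{A_{ii}}(g_i)^2+\sum_{i\ne j}g_i^{1+2\beta}A_{ij}^2=\sum_{i,l}\pi_{il}\,g_i\,q_{a_l}(g_i)^2 .\tag{4}$$

**Lemma 7.** *Every solution of (2) converges to an equilibrium. At an equilibrium, each $v_i$ with $g_i>0$ is an eigenvector of $A$, and its eigenvalue $z$ satisfies $q_z(g_i)=0$.*

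**Proof of Lemma 7.** Let $\Phi_l(x)=-\int_0^xq_{a_l}$ and
$$\Psi(W)=\sum_lu_l^\top\Phi_l(G)u_l=\frac{\operatorname{tr}(AG^{1+\beta})}{1+\beta}-\sum_i\int_0^{g_i}\psi .$$
By (T1), $\Psi$ is $C^1$ and $\nabla\Psi=2WE$. In the basis $(v_i)$, we have $E_{ii}=-q_{A_{ii}}(g_i)$ and $E_{ij}=\mu_{ij}A_{ij}$ for $i\neq j$. Here $\mu_{ij}$ is the divided difference of $x^{1+\beta}/(1+\beta)$ at $g_i,g_j$, so
$$\tfrac1{1+\beta}\max(g_i,g_j)^\beta\le\mu_{ij}\le\max(g_i,g_j)^\beta .$$
Using (3) and (4),
$$\dot\Psi=\operatorname{tr}(E\dot G)\le-\tfrac2{1+\beta}\|\dot W\|_F^2,\qquad \|\nabla\Psi\|_F^2=4\sum_{i,j}g_iE_{ij}^2\le8\|\dot W\|_F^2 .\tag{5}$$

Let $\Psi_\infty=\lim\Psi(W(t))$. If this value is reached in finite time, then $W$ is constant from then on. Otherwise apply (T3) to $f=\Psi-\Psi_\infty$ on the part of a large ball where $f>0$. This function is definable, being built from spectral decompositions and real powers. For large $t$, (5) gives
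$$-\tfrac d{dt}\chi(f)\ge c\,\chi'(f)\|\nabla\Psi\|_F\|\dot W\|_F\ge c\|\dot W\|_F .$$
The trajectory therefore has finite length and converges to an equilibrium.

At an equilibrium, every term in the last sum of (4) vanishes. For $g_i>0$ only one $z$ solves $q_z(g_i)=0$, which proves the second claim. ∎

**Proof of Theorem 1.** Only the rate remains. Suppose $G_\infty=G_*$, and let $g_l^*=u_l^\top G_*u_l$. Then
$$\Psi-\Psi_\infty=\sum_{i,l}\pi_{il}\big(\Phi_l(g_i)-\Phi_l(g_l^*)\big).$$
For large $t$, compare this sum with (4).

- If $l>r$, then $|q_{a_l}|$ is bounded below, so the term is $O(\pi_{il}g_iq_{a_l}(g_i)^2)$.
- If $i,l\le r$, the same bound holds. Indeed $g_i>\bar g$, and the only zero of $q_{a_l}$ in $[\bar g,\infty)$ is the simple zero $g_l^*$.
- The remaining terms have total weight $\sum_{l\le r<i}\pi_{il}=\sum_{i\le r<l}\pi_{il}=O(\|\dot W\|_F^2)$.

Thus $\Psi-\Psi_\infty=O(\|\dot W\|_F^2)$. By (5), both $\Psi-\Psi_\infty$ and $\int_t^\infty\|\dot W\|_F^2$ decay exponentially. Cauchy–Schwarz on unit intervals gives the same for $\|W(t)-W_\infty\|_F$. ∎

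## B Proofs for General Augmentations

From now on we consider (1) unless stated otherwise. The first lemma gives a region in which $k$ features cannot be lost.

**Lemma 8.** *Let $k\le\min(r,\operatorname{rank}W_0)$. Then $D_k(G(t))$ is nonincreasing. If $z=a_k+D_k(G_0)<1/(4\eta)$ and $\lambda_k(G_0)>g_-(z)$, then $N(W_0)\ge k$.*

The next two lemmas show how the flow enters this region. For $k\le r$, define
$$\Gamma_k(G)=\sup_{s>0}\ s^\theta\min\big\{\lambda_{d-r+k}(A+G/s)-a,\ \Delta/2\big\}.$$

**Lemma 9.** *If $\Gamma=\Gamma_k(G_0)>0$, then $\lambda_k(U^\top G(t)U)\ge c\,t^{-1/\beta}$ for $C\Gamma^{-\beta/\theta}\le t\le1$.*

**Lemma 10.** *(i) If $\Gamma_r(G_0)\ge Cr^C$, then $N(W_0)=r$. (ii) If $a_1=a_r$ and $\Gamma_k(G_0)\ge e^{Cr}$, then $N(W_0)\ge k$.*

**Proof of Theorem 5.** Part (a) is Lemma 8. For (b), the choice $s=\lambda_d(G_0)/b$ gives $\Gamma_r(G_0)\ge c\lambda_d(G_0)^\theta$, so Lemma 10(i) applies.

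For (c), first run the limit flow from a full-rank $\bar W$. By (3), its nonzero eigenvalues stay bounded away from zero. By Lemma 7, it converges to some $V$ with
$$V^\top V=\sum_{i\le\min(h,d)}z_i^{-1/\beta}v_iv_i^\top,\qquad Av_i=z_iv_i .$$
Suppose the $z_i$ are not the smallest eigenvalues of $A$. Then $h<d$, and $\ker V$ contains an eigenvector $w$ of $A$ with eigenvalue $z<z_i$ for some $i$. The perturbation $Vv_iw^\top$ leaves $VV^\top$ unchanged to first order. It is therefore an eigenvector of the linearization of the field $V-(VV^\top)^\beta VA$, with eigenvalue $1-z/z_i>0$.

Apply (T4) to the time-one map on full-rank matrices. Only a null set of $\bar W$ converges to such a $V$. For every other $\bar W$, the limit has $D_k=0$ and $\lambda_k>\lambda_{k+1}$, so $D_k$ is continuous there. Given $\epsilon>0$, fix a time $\tau_0$ at which the limit flow has $D_k<\epsilon$ and $\lambda_k>\lambda_{k+1}$.

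Now let $W$ solve (1) from $\delta\bar W$. Put $\rho=\delta e^{-\tau}$, change time by $dt/d\tau=\rho^{-2\beta}$, and write $W=\rho\tilde W$ and $\tilde G=\tilde W^\top\tilde W$. Then
$$\frac{d\tilde W}{d\tau}=\tilde W\big(I-\tilde G^\beta A+\rho^{-\beta}\tilde G^\alpha-\eta\rho^{-2\beta}I\big).$$
As $\delta\to\infty$, this solution converges on $[0,\tau_0]$ to that of the limit flow. Since $D_k$ is scale invariant, for large $\delta$ we reach a point with $D_k(G)<\epsilon$ and $\lambda_k(G)>1>\bar g$. For small $\epsilon$, Lemma 8 gives $N\ge k$. This settles the case $k=r$.

If $k=h<r$, monotonicity and continuity give $D_k(G_\infty)\le\epsilon$. By Theorem 1, $D_k(G_\infty)$ belongs to a finite set determined by $A$. It is therefore zero when $\epsilon$ is small enough. ∎

### B.1 Proofs for Lemmas 8, 9 and 10

**Proof of Lemma 8.** Between meeting times, (3) and the antisymmetry of $v_j^\top\dot v_i$ give
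$$\frac d{dt}\sum_{i\le k}A_{ii}=2\sum_{i\le k<j}A_{ij}\,v_j^\top\dot v_i=-2\sum_{i\le k<j}\frac{g_i-g_j}{g_i^{1+\beta}+g_j^{1+\beta}}\,(v_j^\top\dot v_i)^2\le0 .$$
Suppose $g_i=g_j>0$ at some time, with $i\ne j$. By (3), $A_{ij}=0$, and the branch with the smaller diagonal entry of $A$ has the larger derivative. Hence the numbering valid just after any time attains the minimum defining $D_k$ at that time. The numbering valid just before it is admissible in the same minimum. So $D_k$ is right-continuous, jumps only downward, and is nonincreasing.

Ky Fan's inequality gives $\sum_{i<k}A_{ii}\ge\sum_{i<k}a_i$, so $A_{kk}\le a_k+D_k\le z$. Thus $\dot g_k\ge2g_kq_z(g_k)$. Scalar comparison gives $\liminf g_k\ge g_+(z)>\bar g$. ∎

**Proof of Lemma 9.** We follow an eigenvalue of $A+G/s$ while $s$ decreases. Put
$$Y=G/s,\qquad \lambda=\lambda_{d-r+k}(A+Y),\qquad \xi=\lambda-a .$$
Choose $s(0)=s_0$ with $s_0^\theta\min(\xi(0),\Delta/2)\ge\Gamma/2$. Let $\dot s=-2\rho s^{1+\beta}-2\eta s$, where $\rho\in[c,C]$ is specified below. Since $\frac d{dt}s^{-\beta}=2\beta(\rho+\eta s^{-\beta})$, for $t\le1$ we have
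$$ct\le s^{-\beta}\le C(\Gamma^{-\beta/\theta}+t).\tag{6}$$
Also $\dot Y\succeq s^\beta(2\rho Y-\{Y^{1+\beta},A\})$, because the omitted term $2G^\alpha Y$ is positive semidefinite.

Let $v$ be the unit eigenvector supplied by (T2), and write $\langle f(y)\rangle=v^\top f(Y)v$. Since $Av=(\lambda I-Y)v$, almost everywhere
$$\dot\xi\ge2s^\beta\big\langle y\,(y^\beta(y-\lambda)+\rho)\big\rangle.\tag{7}$$

*First stage.* Until $\xi$ reaches $\Delta/2$, take $\rho=\lambda^\beta(b-\xi)$. This is a locally Lipschitz function of $(t,s)$, so $s$ is well defined. Skip this stage if $\xi(0)\ge\Delta/2$.

The matrix $A$ has no eigenvalue in $(a,b)$, so $v^\top(A-aI)(A-bI)v\ge0$. This reads
$$\langle y(y+\Delta-2\xi)\rangle\ge\xi(\Delta-\xi).$$
From $y^\beta(y-\lambda)\ge\lambda^\beta(y-\lambda)$ we get $y^\beta(y-\lambda)+\rho\ge\lambda^\beta(y+\Delta-2\xi)$. Therefore (7) gives
$$\dot\xi\ge2(s\lambda)^\beta\xi(\Delta-\xi),\qquad\text{while}\qquad \tfrac d{dt}\log(e^{2\eta t}s)=-2(s\lambda)^\beta(b-\xi).$$
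It follows that $\xi$ and $e^{2\eta t}s\,\xi^{b/\Delta}(\Delta-\xi)^{-a/\Delta}$ are both nondecreasing. As $b/\Delta=1/\theta$, we have $s\ge c\Gamma^{1/\theta}$ during this stage for $t\le1$. By (6), the stage ends before $C\Gamma^{-\beta/\theta}$ whenever that time is at most $1$.

*Second stage.* Take $\rho=b^{1+\beta}$. By (7), $\dot\xi\ge0$ whenever $\lambda\le b$, so $\xi\ge\Delta/2$ from then on. Thus the quadratic form of $A+Y$ is at least $a+\Delta/2$ on the unit sphere of a subspace of dimension $d-r+k$. This subspace meets $S$ in dimension at least $k$, and $A\preceq aI$ on $S$. Hence $\lambda_k(U^\top GU)\ge s\Delta/2$, and (6) finishes the proof. ∎

The next proof and Appendix C use a rescaling. Since $A\succeq I$, (3) gives $\dot g_1\le-g_1^{1+\beta}$ whenever $g_1^\alpha\ge2$. Hence
$$\|G(t)\|^\beta\le\max\{4,\,1/(\beta t)\}\quad\text{for every }W_0 .\tag{8}$$
Let $\gamma(t)=(2\beta t)^{-1/\beta}$, $X=G/\gamma$ and $x_i=g_i/\gamma$. Then
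$$\beta t\,\dot X=X+X\varepsilon(X)-\tfrac12\{X^{1+\beta},A\},\qquad \varepsilon(x)=\sqrt{2\beta t}\,x^\alpha-2\beta\eta t .\tag{9}$$
On $(0,T]$, with $T$ a constant, we have $\|X\|\le C$ and $\|\varepsilon(X)\|\le C\sqrt t$.

**Proof of Lemma 10.** By Lemma 9, there is a constant $c_0>0$ with $\lambda_k(U^\top XU)\ge c_0$ on $[t_0,1]$, where $t_0=C\Gamma_k(G_0)^{-\beta/\theta}$. In case (i), take $k=r$.

*A Lyapunov function.* Let $x_*^\beta=2/(a+b)$ and $f_l(x)=1+\varepsilon(x)-a_lx^\beta$. Choose a constant $t_1\le1$ so small that $x_*\gamma(t_1)\ge1$ and, for $t\le t_1$,
$$f_l(x_i)\ge c\quad(l\le r,\ x_i\le x_*),\qquad f_l(x_i)\le-ca_l\quad(l>r,\ x_i>x_*).$$
Define
$$\mathcal E=\operatorname{tr}(X-x_*I)_+-\operatorname{tr}P_S(X-x_*I)=\sum_{i,\,l\le r}\pi_{il}(x_*-x_i)_++\sum_{i,\,l>r}\pi_{il}(x_i-x_*)_+,$$
$$\mathcal R=\sum_{x_i\le x_*,\ l\le r}\pi_{il}\,x_i+\sum_{x_i>x_*,\ l>r}\pi_{il}\,a_l .$$
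By (9), $\beta t\,\dot x_i=\sum_l\pi_{il}x_if_l(x_i)$ and $\beta t\,u_l^\top\dot Xu_l=\sum_i\pi_{il}x_if_l(x_i)$. So, almost everywhere on $(0,t_1]$,
$$\beta t\,\dot{\mathcal E}=\sum_{x_i>x_*,\ l>r}\pi_{il}x_if_l(x_i)-\sum_{x_i\le x_*,\ l\le r}\pi_{il}x_if_l(x_i)\le-c\mathcal R.\tag{10}$$
Since $X\to0$ as $t\to0$, we obtain $0\le\mathcal E\le rx_*$.

*Small $\mathcal R$ suffices.* Let $\Pi$ be the spectral projection of $X$ for $(x_*,\infty)$. Then
$$\operatorname{tr}P_SX(I-\Pi)\le\mathcal R,\qquad \operatorname{tr}P_B\Pi\le\mathcal R .$$
Suppose $\mathcal R<\epsilon:=\min\{c_0,\frac1{4\eta}-a\}$ at some $t\in[t_0,t_1]$. If $\operatorname{rank}\Pi<k$, there is a unit vector $e\in S$ with $\Pi e=0$ and $e^\top Xe\ge c_0$. This contradicts the first bound. Hence $x_k>x_*$ and $g_k>1$. Moreover,
$$D_k\le\sum_{i\le k,\ l\le r}\pi_{il}a_l+\mathcal R-\sum_{l\le k}a_l\le\mathcal R,$$
where the last step uses $k=r$ or $a_1=a_r$. Lemma 8, applied from time $t$, gives $N\ge k$.

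*Case (ii).* By (10), $\int_0^{t_1}\mathcal R\,dt/t\le Cr$. A time with $\mathcal R<\epsilon$ therefore exists once $\log(t_1/t_0)\ge Cr$. This follows from $\Gamma_k(G_0)\ge e^{Cr}$.

*Case (i).* Let $n=\dim(S\cap\ker\Pi)$, so that $n\ge r-\operatorname{rank}\Pi$. On $[t_0,t_1]$ we have $c_0n\le\operatorname{tr}P_SX(I-\Pi)\le\mathcal R$. Hence
$$\operatorname{tr}P_S(I-\Pi)=r-\operatorname{rank}\Pi+\operatorname{tr}P_B\Pi\le C\mathcal R .$$
This gives $\mathcal E\le C\mathcal R$, and (10) then yields $\mathcal E(t)\le rx_*(t_0/t)^c$. Using (10) again,
$$\int_{t_1/2}^{t_1}\mathcal R\,\frac{dt}t\le Cr\,(2t_0/t_1)^c .$$
So a time with $\mathcal R<\epsilon$ exists once $t_0\le cr^{-C}$. This follows from $\Gamma_r(G_0)\ge Cr^C$. ∎

## C Proofs for the Two-Subspace Model

In this section $A=bI-\sigma^2P_S$, $\theta b=\sigma^2$, and $\Lambda(t)=U^\top G(t)^\theta U$.

### C.1 Arbitrary and Random Initialization

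**Lemma 11.** *Fix a constant $T\ge1$. There is $L=e^{Cr}$ such that, for $0<t\le T$ and $k\le r$,*
$$L^{-1}\min\{\lambda_k(\Lambda(0)),\,t^{-\theta/\beta}\}\le\lambda_k(\Lambda(t))\le L\,\lambda_k(\Lambda(0)).$$
*Also, $\operatorname{tr}\Lambda(t)\le C\operatorname{tr}\Lambda(0)$.*

**Lemma 12.** *For $G\succeq0$ with $G\ne0$, we have $\Gamma_k(G)\ge c\,\lambda_k(U^\top GU)\,\|G\|^{\theta-1}$.*

**Proof of Theorem 2.** *Lower bound.* Suppose $\lambda_k(\Lambda(0))\ge K$, and take $t=K^{-\beta/\theta}\le1$. Lemma 11 gives $\lambda_k(\Lambda(t))\ge K/L$. By Jensen's inequality, $e^\top Ge\ge(e^\top G^\theta e)^{1/\theta}$ for unit vectors $e$. Hence
$$\lambda_k(U^\top G(t)U)\ge(K/L)^{1/\theta}.$$
By (8), $\|G(t)\|\le CK^{1/\theta}$. Lemma 12 now gives $\Gamma_k(G(t))\ge cKL^{-1/\theta}$. If $K=e^{Cr}$ with $C$ large, Lemma 10(ii) applies to the flow restarted at $t$. Thus $N(W_0)\ge k$.

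*Upper bound.* From (1),
$$\dot WP_B=q_b(WW^\top)\,WP_B,\qquad q_b\le\tfrac1{4b}-\eta<0.\tag{11}$$
Together with (8), this gives $\|W(t)P_B\|\le Ce^{-ct}$ for $t\ge1$. Fix a constant $T\geq 1$ at which this bound is at most $\frac12\sqrt{g_-(1)}$. By (8), $U^\top G(T)U\preceq C\Lambda(T)$. Weyl's inequality for singular values gives
$$\sqrt{g_k(T)}\le\sqrt{C\lambda_k(\Lambda(T))}+\tfrac12\sqrt{g_-(1)} .$$
If $\lambda_k(\Lambda(0))<1/K$, Lemma 11 therefore gives $g_k(T)<g_-(1)$. Since $\dot g_k\le2g_kq_1(g_k)$, it follows that $g_k\to0$. The trace bound in Lemma 11 gives the same conclusion for $k=1$ when $\operatorname{tr}\Lambda(0)\le c$. Finally, $\operatorname{rank}W_\infty\le r$ by Theorem 1. ∎

**Proof of Theorem 3.** Let $\kappa=\max(1,d/h)$, so that $\delta_c^{2\theta}=\kappa^{1-\theta}$.

*Collapse.* The matrix $G_0$ has rank $d/\kappa$. Rotation invariance and concavity give
$$\mathbb E\operatorname{tr}\Lambda(0)=\frac rd\,\mathbb E\operatorname{tr}G_0^\theta\le\frac rd\Big(\frac d\kappa\Big)^{1-\theta}(\delta^2d)^\theta=r(\delta/\delta_c)^{2\theta}.$$
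By Markov's inequality and Theorem 2, $\Pr(W_\infty\ne0)\le Cr(\delta/\delta_c)^{2\theta}$.

*Recovery.* The $h\times r$ matrix $Z=\sqrt h\,W_0U/\delta$ is standard Gaussian. The squared distance from each column to the span of the others is $\chi^2_n$-distributed, with $n=h-r+1\ge h/r$. The reciprocals of these squared distances sum to $\operatorname{tr}(Z^\top Z)^{-1}$.

Chernoff's bound gives $\Pr(\chi_n^2\le\epsilon n)\le\sqrt{e\epsilon}$. Take $\epsilon=\zeta^2/(4er^2)$. With probability at least $1-\zeta/2$, we then have $\lambda_r(Z^\top Z)\ge\epsilon h/r^2$, that is,
$$\lambda_r(U^\top G_0U)\ge c\,\zeta^2\delta^2r^{-4}.$$
By (T5) and Markov's inequality, $\|G_0\|\le C\delta^2\kappa/\zeta$ with probability at least $1-\zeta/2$. On both events, Lemma 12 gives $\Gamma_r(G_0)\ge c\zeta^3r^{-4}(\delta/\delta_c)^{2\theta}$. Lemma 10(i) finishes the proof. ∎

### C.2 Proofs for Lemmas 11 and 12

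**Proof of Lemma 11.** We use the rescaling (9). For a scalar function $f$, write $[f]=U^\top f(X)U$.

*Step 1: evolution of powers.* For $s>0$, let $\phi_s(x)=x/(x+s)$ and $n_s(x)=x^\beta\phi_s(x)$. We have
$$\tfrac d{dt}\phi_s(X)=s(X+sI)^{-1}\dot X(X+sI)^{-1}.$$
Substituting (9) and $A=bI-\sigma^2UU^\top$ gives
$$\beta t\,\tfrac d{dt}[\phi_s]=\big[x\phi_s'\,(1+\varepsilon-bx^\beta)\big]+\tfrac{\sigma^2}2\big\{[n_s],\,I-[\phi_s]\big\}.$$
For $0<p<1$, we have $x^p=\int_0^\infty\phi_s(x)\,d\mu_p(s)$ with $d\mu_p=\frac{\sin\pi p}\pi s^{p-1}ds$. The right side above is $O(\min(1,1/s))$, so we may integrate it:
$$\beta t\,\tfrac d{dt}[x^p]=p\,[x^p(1+\varepsilon)]+(\sigma^2-pb)[x^{p+\beta}]-\tfrac{\sigma^2}2\int\{[n_s],[\phi_s]\}\,d\mu_p .\tag{12}$$
At $p=\theta$, the middle term vanishes. Since $\Lambda=\gamma^\theta[x^\theta]$ and $\beta t\dot\gamma=-\gamma$,
$$\beta t\,\dot\Lambda=\gamma^\theta\Big(\theta\,[x^\theta\varepsilon]-\tfrac{\sigma^2}2\int\{[n_s],[\phi_s]\}\,d\mu_\theta\Big).\tag{13}$$
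Both $[n_s]$ and $[\phi_s]$ are positive semidefinite, so their product has nonnegative trace. Hence $\frac d{dt}\operatorname{tr}\Lambda\le Ct^{-1/2}\operatorname{tr}\Lambda$, which proves the trace bound.

*Step 2: an integrable quantity.* Fix $p=\frac12\min(\theta,\beta)$ and set $\mathcal D=\operatorname{tr}[x^p(x-1)^2]$. We claim that
$$\int_0^T\mathcal D\,\frac{dt}t\le Cr.\tag{14}$$
For increasing functions $f$ and $g$,
$$\operatorname{tr}[fg]-\operatorname{tr}([f][g])=\tfrac12\sum_{i,j}\big(f(x_i)-f(x_j)\big)\big(g(x_i)-g(x_j)\big)(v_i^\top P_Sv_j)^2\ge0 .$$
Also $\phi_s^2=\phi_s-x\phi_s'$, so $\int n_s\phi_s\,d\mu_p=(1-p)x^{p+\beta}$. Taking the trace of (12), and of (9) on $S$, therefore gives
$$\beta t\,\tfrac d{dt}\operatorname{tr}[x^p]\ge p\operatorname{tr}[x^p(1+\varepsilon-x^\beta)],\qquad \beta t\,\tfrac d{dt}\operatorname{tr}[x]=\operatorname{tr}[x(1+\varepsilon-x^\beta)].$$
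On bounded intervals, $(x^p-x)(1-x^\beta)\ge cx^p(x-1)^2$. Hence
$$\beta t\,\tfrac d{dt}\operatorname{tr}[x^p/p-x]\ge c\mathcal D-Cr\sqrt t .$$
Since $|\operatorname{tr}[x^p/p-x]|\le Cr$, integration proves (14).

*Step 3: the quadratic term.* Let $\nu=(\theta+p)/2$ and $\nu'=(\nu-\beta)_+$. The choice of $p$ gives $\nu+\nu'<\theta$. Put
$$w_\phi(s)=\min(s^{-\nu},s^{-1}),\qquad w_n(s)=\min(s^{-\nu'},s^{-1}),$$
so that $\int w_\phi w_n\,d\mu_\theta\le C$.

Let $(f,w)$ be either $(\phi_s,w_\phi)$ or $(n_s,w_n)$. Then $f(1)=1/(1+s)\le w(s)$, and for $0\le x\le C$,
$$|f(x)-f(1)x^\theta|\le Cw(s)\,x^\nu|x-1|.\tag{15}$$
For $x\le1/2$, this follows from $x^\theta\le x^\nu$ and from $\phi_s(x)\le(x/s)^m$ for every $m\in[0,1]$. For $x\ge1/2$, the function inside the absolute value vanishes at $1$ and has derivative $O(1/(1+s))$.

Let $\lambda=\lambda_k(\Lambda(t))$, let $e$ be the unit eigenvector supplied by (T2), and put $\ell=\lambda/\gamma^\theta$. Then $[x^\theta]e=\ell e$ and $\|X^{\theta/2}Ue\|^2=\ell$. Set $\hat f(x)=(f(x)-f(1)x^\theta)x^{-\theta/2}$, with $\hat f(0)=0$. We have
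$$[f]e=f(1)\,\ell e+U^\top\hat f(X)\,X^{\theta/2}Ue .$$
By (15) and $2\nu-\theta=p$, we have $\|U^\top\hat f(X)\|_F^2\le Cw(s)^2\mathcal D$. Therefore
$$\|[f]e\|\le Cw(s)\big(\ell+\sqrt{\ell\mathcal D}\big).$$
Insert this bound for both functions in (13). Almost everywhere,
$$|\dot\lambda|\le C\lambda\big(t^{-1/2}+\mathcal D/t\big)+C\lambda^2\,t^{\theta/\beta-1}.\tag{16}$$

*Step 4: integration.* By (14), the coefficients in (16) are integrable on $[0,T]$. So $\lambda$ either vanishes identically, in which case the lemma is trivial, or stays positive. In the second case, $y=1/\lambda$ satisfies
$$|\dot y|\le C(t^{-1/2}+\mathcal D/t)\,y+Ct^{\theta/\beta-1}.$$
Grönwall's inequality, applied forward and backward in time, gives
$$y(t)\le e^{Cr}\big(y(0)+t^{\theta/\beta}\big),\qquad y(0)\le e^{Cr}\big(y(t)+t^{\theta/\beta}\big).$$
The first inequality is the lower bound of the lemma. The second is the upper bound, because $t^{\theta/\beta}\le Cy(t)$ by (8). ∎

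**Proof of Lemma 12.** Let $\tau=\lambda_k(U^\top GU)/\|G\|\le1$. Choose a $k$-dimensional subspace $S_k\subseteq S$ on which $e^\top Ge\ge\tau\|G\|\|e\|^2$. For $v=e+w$ with $e\in S_k$ and $w\in B$, we have $v^\top Gv\ge\frac12e^\top Ge-w^\top Gw$. With $s=2\|G\|/\Delta$, this gives
$$v^\top(A-aI+G/s)v\ge\tfrac{\tau\Delta}4\|e\|^2+\tfrac\Delta2\|w\|^2\ge\tfrac{\tau\Delta}4\|v\|^2 .$$
Since $\dim(S_k\oplus B)=d-r+k$, we conclude that $\Gamma_k(G)\ge s^\theta\tau\Delta/4$. ∎

### C.3 The Exact Threshold

**Proof of Theorem 4(a).** The matrix $G$ stays invertible, and
$$\tfrac d{dt}G^{-1}=G^2AG^{-1}+G^{-1}AG^2-2I+2\eta G^{-1}.$$
Let $z=\lambda_1(U^\top G^{-1}U)$. Let $e\in S$ be the corresponding unit vector from (T2), so that $P_SG^{-1}e=ze$, and put $\mu=e^\top Ge$. Cauchy–Schwarz gives $e^\top G^2e\ge\mu^2$ and $z\mu\ge1$. Using $\sigma^2\ge1$,
$$e^\top G^2AG^{-1}e=b\mu-\sigma^2z\,e^\top G^2e\le\mu+\sigma^2\mu(1-z\mu)\le2\mu-z\mu^2\le1/z .$$
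Hence $\dot z\le2(1/z-1+\eta z)$. Equivalently, $g=1/z$ satisfies $\dot g\ge2gq_1(g)$. As $g(0)>g_-(1)$, we get $\liminf g\ge g_+(1)$. Finally, $\lambda_r(G)\ge\lambda_r(U^\top GU)\ge g$, so $N(W_0)=r$. ∎

**Proof of Theorem 4(b).** Take $A=\operatorname{diag}(1,1+\sigma^2)$ and $G_0=\frac12I+ww^\top$ with $w=(\tau,1)^\top$. Then $\lambda_2(G_0)=\frac12>g_-(1)$ for every $\eta<\frac14$.

We first work at the endpoint $\eta=\frac14$, where
$$\dot G_{11}=-2\big(G(G-\tfrac12I)^2\big)_{11}\le0 .$$
On bounded time intervals, smooth dependence and the symmetry $\tau\mapsto-\tau$ give
$$G_{11}=\tfrac12+\tau^2y+O(\tau^4),\qquad G_{12}=\tau z+O(\tau^3),\qquad G_{22}=g+O(\tau^2).$$
Here $y(0)=z(0)=1$ and $g(0)=\frac32$. With $Q(g)=(g-\frac12)^2+\sigma^2g^2$, equation (2) yields
$$\dot g=-2gQ,\qquad \dot z=-\Big(2g(g-\tfrac12)+\sigma^2\big(g^2+\tfrac g2+\tfrac14\big)\Big)z,\qquad \dot y=-2gz^2 .$$
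Thus $g$ decreases to $0$. Using it as the variable,
$$y(\infty)=1-\int_0^{3/2}\frac{z^2}Q\,dg,\qquad \frac d{dg}\log\frac{z^2}Q=\frac{\sigma^2(\frac14+\frac g2-g^2)}{gQ}.$$
For each fixed $g'>0$, we have $\int_{g'}^{3/2}\sigma^2Q^{-1}dg\le\pi\sigma/g'$. Also $Q(\frac32)\to1$ as $\sigma\to0$. Hence $z^2/Q\to1$ pointwise, and Fatou's lemma gives $\limsup_{\sigma\to0}y(\infty)\le-\frac12$.

Fix a small $\sigma$, then a time at which $y<0$, and then a small $\tau>0$. At that time $G_{11}<\frac12$. Now $G_{11}$ is nonincreasing and $G_{22}\to0$ by (11), so $\operatorname{tr}G(T)<\frac12$ for some $T$.

As $\eta\uparrow\frac14$, we have $g_-(1)\to\frac12$. By continuity in $\eta$, it follows that $\|G(T)\|<g_-(1)$ for all $\eta$ slightly below $\frac14$. Such $\eta$ satisfy Assumption 2, and $\dot g_1\le2g_1q_1(g_1)$ gives $W\to0$. ∎

## D Analysis of Anisotropic Data

**Proof of Theorem 6.** In this proof, constants may depend on $A,\Omega,M$. Redefine $G=\hat M^{1/2}W^\top W\hat M^{1/2}$, and put $\tilde A=\hat M^{-1/2}\hat A\hat M^{1/2}$ and $\tilde\Omega=\hat M^{-1/2}\hat\Omega\hat M^{1/2}$. Then
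$$\dot G=-G^{1+\beta}\tilde A-\tilde A^\top G^{1+\beta}+G^{1+\alpha}\tilde\Omega+\tilde\Omega^\top G^{1+\alpha}-2\eta G .$$
Extend the powers as odd functions. This field is $C^1$ on all symmetric matrices. On bounded sets, it is $O(\epsilon)$-close in $C^1$ to the unperturbed field, in which $\tilde A=A$ and $\tilde\Omega=\Omega$.

Let $Q_l(x)=-a_lx^\beta+\omega_lx^\alpha-\eta$. Let $g_l$ be its largest positive root, or $0$ if it has none, and put $G_*=\sum_lg_lu_lu_l^\top$. It suffices to show that $G$ converges to within $O(\epsilon)$ of $G_*$.

*Local stability.* By (T1), the unperturbed linearization at $G_*$ multiplies entry $(l,j)$ by the divided difference of $x(Q_l+Q_j)$ at $g_l,g_j$. If $g_l=g_j$, this number is $-2\eta$ or $g_l(Q_l'+Q_j')(g_l)$, and both are negative. If $g_l>g_j$, it equals
$$\frac{g_lQ_j(g_l)-g_jQ_l(g_j)}{g_l-g_j}.$$
This is negative when $g_j=0$. Otherwise let $\tau=(g_l/g_j)^\alpha>1$. Factoring the quadratics in $x^\alpha$ gives $Q_j(g_l)\le-\eta(\tau-1)^2$ and $-Q_l(g_j)\le\eta(1-1/\tau)^2$, so it is negative again.

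The linearization is thus negative definite. Consequently, there is a fixed Frobenius ball around $G_*$ that is invariant for all small $\epsilon$, and on which the flow is a strict contraction. The field has size $O(\epsilon)$ at $G_*$, so the unique equilibrium in this ball is within $O(\epsilon)$ of $G_*$.

*Entering the ball.* Consider any sequence of solutions with $\epsilon\to0$ and $\lambda_d(G(0))\to\infty$. It suffices to show that the members of some subsequence enter the ball.

For an eigenpair $(g,v)$ of $G$, the quantity $y=g^{-\beta}$ satisfies
$$\dot y=2\beta\big(v^\top\tilde Av-\sqrt y\,v^\top\tilde\Omega v+\eta y\big),$$
which lies in $[c,C]$ while $y$ is small. Hence $ct\le y(t)\le y(0)+Ct$ on a fixed interval $(0,t_1]$. By Arzelà–Ascoli, a subsequence converges to an unperturbed solution for which $X=G/\gamma$ stays in a compact set of positive definite matrices as $t\to0$.

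We claim that there is only one such solution. In the time variable $\log t/(2\beta)$, the matrix $X$ obeys the limit flow up to a term that is $O(\sqrt t)$ in $C^1$. By Lemma 7 and (3), every positive definite solution of the limit flow tends to $A^{-1/\beta}$. The linearization there is negative definite, by the computation above with $Q_l=1-a_lx^\beta$. Indeed, in that case $Q_j(g_l)<0<Q_l(g_j)$ whenever $g_l>g_j$.

So $A^{-1/\beta}$ attracts compact sets uniformly. Comparing with the limit flow on intervals of a fixed large length shows that $X\to A^{-1/\beta}$ as $t\to0$. Near this point, the distance between two such solutions contracts exponentially in $\log t$. That distance is bounded as $\log t\to-\infty$, so it is zero. This proves the claim.

The diagonal solution whose entries solve $\dot g=2gQ_l(g)$ with $g(0+)=\infty$ is one such solution, and it converges to $G_*$. By uniqueness and continuous dependence, the subsequence eventually enters the ball. ∎

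## E Technical Tools

**(T1) Derivatives of matrix functions** (Bhatia, 1997, Section V.3). If $f\in C^1(\mathbb R)$, then $X\mapsto f(X)$ is $C^1$ on symmetric matrices. In an eigenbasis of $X$, its derivative multiplies entry $(i,j)$ by $\frac{f(x_i)-f(x_j)}{x_i-x_j}$, read as $f'(x_i)$ when $x_i=x_j$.

**(T2) Eigenvalue perturbation** (Kato, 1995, Chapter II). An analytic curve of symmetric matrices has analytic eigenvalues and analytic orthonormal eigenvectors. Along a $C^1$ curve $X(t)$, each ordered eigenvalue is locally Lipschitz. Wherever it is differentiable, its derivative is $v^\top\dot Xv$ for some corresponding unit eigenvector $v$.

**(T3) Kurdyka–Łojasiewicz inequality** (Kurdyka, 1998, Theorem 1). Let $f$ be a positive $C^1$ function on a bounded open set, definable in an o-minimal structure. Then there are $\rho>0$ and a positive increasing $C^1$ function $\chi$ such that $\|\nabla(\chi\circ f)\|\ge1$ wherever $f<\rho$. The real field with the exponential function is o-minimal (Wilkie, 1996).

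**(T4) Avoidance of unstable points** (Lee et al., 2019, Theorem 2). Let $F$ be a $C^1$ self-map of a manifold with $\det DF\ne0$ everywhere. The set of points whose orbit converges to a fixed point at which $DF$ has an eigenvalue of modulus greater than $1$ has measure zero.

**(T5) Gaussian matrices** (Vershynin, 2010, Corollary 5.35). A standard Gaussian $h\times d$ matrix $Z$ satisfies $\Pr(\|Z\|>\sqrt h+\sqrt d+t)\le2e^{-t^2/2}$ for $t\geq 0$. In particular, $\mathbb E\|Z\|^2\le C(h+d)$.
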